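# Political districting to guarantee whole counties

Claude

*Autonomous unpublished manuscript*

## Abstract

How many counties might have to be split when a state is divided into $k\ge 2$ contiguous districts of equal population? We study this question in a planar model, in which the state and its counties are discs and district lines may pass anywhere between residents. Suppose that at most three counties meet at any point and that no single county disconnects the state. We prove that $2k-3$ county splits always suffice, however many counties there are and wherever people live. This bound is attained for every $k$, and some such maps force $2k-O(\log k)$ different counties to be split. If four counties may meet at a point, the worst case lies between $3k-O(\log k)$ and $3k-5$. We also give a bound for every map in the model, and show that $5k-9$ splits suffice whenever the county graph is 3-connected.

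**Keywords:** Political districting, whole counties, county splits, contiguity, planar graphs, Tutte cycles

## 1 Introduction

Many state laws ask mapmakers to split counties only when necessary. Shahmizad and Buchanan [1, 2] have computed what is necessary for nearly every congressional and legislative instance in the USA. They consider two scores: the number of *split counties*, and the number of *county splits*, in which a county shared by $t$ districts contributes $t-1$. Their answers concern particular maps and one census. We ask what can be promised before anyone is counted.

The natural guess is that $k$ districts need at most $k-1$ county splits: line up the counties and cut the line $k-1$ times. Contiguity spoils this argument. Consider a state with two unpopulated counties, and five small counties lying apart from one another along their common border. Each small county has three residents, and we want three districts of five. No district can hold two small counties whole, so at least two small counties are split. Every district must also pass through an unpopulated county, which forces a third split.

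The excess over $k-1$ can be far larger, because a district that runs a corridor to distant residents may split every county along the way. It is therefore unclear whether the number of splits can be bounded in terms of $k$ at all.

**Our contributions.** We prove such bounds and determine the worst case for the basic class of maps. Let $f\ge3$ bound the number of counties that meet at a point. An *articulation county* is one whose removal disconnects the county graph.

| Class of maps | County splits that always suffice | Forced by some map in the class |
|---|---|---|
| No articulation county, $f=3$ | $2k-3$ | $2k-3$ county splits; $2k-O(\log k)$ split counties |
| No articulation county, $f=4$ | $3k-5$ | $3k-O(\log k)$ split counties |
| No articulation county, any $f$ | $(k-1)+(f-2)(k-2)$ | $\Omega(fk)$ split counties, for $k\ge6$ |
| 3-connected county graph, any $f$ | $5k-9$ | $3k/2-4$ county splits, for even $k$ |

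The upper bounds hold for arbitrary prescribed district populations, and they also bound the number of split counties. If articulation counties are allowed, each adds at most one split county to the first three bounds. In our model, district lines need not follow census blocks, and compactness is not required.

**Outline.** Section 2 gives the model and earlier work. Section 3 states the main theorem and translates it into graph operations. Section 4 proves it. Section 5 treats 3-connected county graphs, Section 6 gives the lower bounds, and Section 7 concludes.

## 2 Background

### 2.1 Terminology and Notation

A *map* is a closed polygonal disc divided into a finite set $C$ of counties, which are closed polygonal discs with disjoint interiors. The *residents* are finitely many points, none on a county line. We write $p(\cdot)$ for population.

A *plan* divides the state into $k$ polygonal districts, with no resident on a district line. It is *contiguous* if every district has connected interior. It is *population-balanced* if every district's population lies between given positive integers $L$ and $U$. A district *meets* a county if their interiors intersect. A county met by $t$ districts contributes $t-1$ county splits, and it is *whole* if $t=1$.

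The *county graph* $G$ is the plane multigraph with a vertex for each county and an edge for each maximal arc of border shared by two counties. Its inner faces correspond to the interior points where three or more counties meet. Thus $G$ belongs to the class $\mathcal G_f$ of connected, loopless plane multigraphs in which every inner face is bounded by a cycle of length at most $f$. The counties met by a contiguous district induce a connected subgraph.

A *block* is a maximal connected subgraph with no articulation vertex of its own. A *corner* is the gap between consecutive edges at a vertex. A vertex that is not an articulation vertex has at most one corner in the outer face.

**Remark 1** Let $H\in\mathcal G_f$. Deleting a vertex or edge of the outer face leaves components in $\mathcal G_f$ whose inner faces are faces of $H$. A corner between edges of different blocks lies in the outer face, since its face is not bounded by a cycle. Hence no block lies inside another, and every connected union of blocks belongs to $\mathcal G_f$.

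### 2.2 Literature Review

A *county clustering* partitions the counties into connected clusters $C_1,\dots,C_q$ with positive integer sizes $k_j$ that sum to $k$ and satisfy $Lk_j\le p(C_j)\le Uk_j$. Let $q^*$ be the largest possible number of clusters, and let $\sigma^*$ be the minimum number of county splits in a contiguous, population-balanced plan. Carter et al. [4] argued that $\sigma^*=k-q^*$ apart from exceptional cases. The inequality $\sigma^*\ge k-q^*$, called *weak split duality*, always holds. Equality holds on the US instances tested, but fails on synthetic ones [2]. Buchanan et al. [3] showed that $k-1$ is not a lower bound either.

Without contiguity, $k-1$ splits suffice by McNaughton's line-cutting rule [5]; see also [6]. The same rule works along a Hamiltonian path, and hence for 4-connected planar graphs by Tutte's theorem [7]. For two districts and a 2-connected graph, an $st$-numbering [8] gives one split. The Győri–Lovász theorem [9, 10] gives $k$ connected parts of prescribed sizes, but requires $k$-connectivity.

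Gao, Richter, and Yu [11] use Tutte paths, with detours into the remaining components, to find a closed walk that visits each vertex of a 3-connected planar graph once or twice. Section 5 borrows this idea. Cutting such a walk into districts is not enough, since the number of repeated vertices can grow with $|C|$. To our knowledge, no bound for general $k$ that is independent of $|C|$ was known for any class in the table.

## 3 Overall Approach

Our main result is the following.

**Theorem 1** *Consider a map in which at most $f\ge3$ counties meet at any interior point. Suppose that its county graph has $a$ articulation vertices and $b$ blocks. Let $k\ge2$, and let $d_1,\dots,d_k$ be positive integers that sum to the state's population. Then there is a contiguous plan with district populations $d_1,\dots,d_k$ that has*

- *at most $(k-1)+(f-2)(k-2)+(b-1)$ county splits, and*
- *at most $(k-1)+(f-2)(k-2)+a$ split counties.*

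*In particular, if $f=3$ and there is no articulation county, then $2k-3$ county splits suffice, and at least $|C|-2k+3$ counties can be kept whole.*

We draw plans using three operations on the county graph.

1. *Delete* an edge.
2. *Double* an edge, drawing a parallel edge beside it.
3. *Divide* a vertex. Break its cyclic order of edges into two intervals, possibly empty, and replace the vertex by two copies that take one interval each. Share its residents between the copies in any way. The copies may be joined by an edge drawn between the intervals.

**Lemma 1** *Suppose that $G'$ is obtained from $G$ by these operations, using $N$ divisions. Every partition of $V(G')$ into $k$ connected sets yields a contiguous plan with the same populations and at most $N$ county splits. Counties that were never divided are whole.*

*Proof* We maintain a disc for each vertex, and for each edge an arc on the common boundary of the two discs. The arcs are disjoint and appear around each disc in the order of the edges. Initially, take the counties and a short arc within each border.

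To double an edge, replace its arc by two disjoint subarcs. To divide a vertex, cut its disc along a polygonal curve whose ends lie in the gaps between the two intervals, or in a single gap if one interval is empty. The curve can leave any prescribed number of residents on a given side. Indeed, a piecewise-linear homeomorphism of a disc that fixes the boundary can carry any finite set of interior points to any other of the same size. A subarc of the curve represents the optional joining edge.

A connected vertex set now corresponds to a union of discs with connected interior. There are $|C|+N$ discs, each inside one county. □

The induction must control where the first district starts and where the last one ends. We mark these places with two half-edges, the *entry* and the *exit*. They occupy positions in the cyclic orders and behave like edges under division.

**Definition 1 (sweep)** Let $H$ have an entry and an exit. Let $0\le x_1\le\dots\le x_c\le p(H)$ be integers, called *breakpoints*, and put $x_0=0$ and $x_{c+1}=p(H)$. A *sweep* is a sequence of operations followed by a partition into nonempty connected sets $D_0,\dots,D_c$ with $p(D_i)=x_{i+1}-x_i$, such that $D_0$ has the entry and $D_c$ has the exit. Its *cost* is the number of divisions.

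We build sweeps by lining up parts of the graph one after another. A breakpoint *falls in* the first part at which the cumulative population reaches it. This does not depend on later parts, so the order can be chosen as we go. The district under construction is the *current* district.

A part with no breakpoint is *absorbed* into the current district. A part with breakpoints is swept recursively. Its first district is merged with the current district, and its last district becomes current.

For a recursive sweep, either the entry is an edge from the current district, or the entry vertex already belongs to that district. In the latter case, its residents are not counted again and stay with the entry. Outside edges that lie in the same corner as the entry or exit follow that half-edge through all divisions. They therefore remain available to the first or last district, respectively.

## 4 Sweeping a Chain

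**Definition 2 (chain)** A *chain* is a graph $H\in\mathcal G_f$ with an entry at $s$ and an exit at $t$, both in the outer face, such that either $H$ is a single vertex, or $s\ne t$ and $H+st$ has no articulation vertex.

Put $g(0)=0$, and $g(c)=1+(f-1)(c-1)$ for $c\ge1$. Thus the first breakpoint has a budget of one division, and each later breakpoint has a budget of $f-1$.

**Theorem 2** *Every chain with $c$ breakpoints has a sweep of cost at most $g(c)$.*

The recursion may be arbitrarily deep, so we cannot pay at every level. Instead, we arrange to enter the first part containing a breakpoint for free. We pay to reach a later part only if it also contains a breakpoint.

*Proof* We use induction on $c$, and then on $|V(H)|$. If $c=0$, take one district. If $H$ is a single vertex, divide it $c$ times.

Suppose that $H$ has an articulation vertex $z$. Then $H$ is the union of two smaller chains, from $s$ to $z$ and from $z$ to $t$. By Remark 1, each lies in the outer corner of the other at $z$. Sweep them in turn. If they receive $c_1$ and $c_2$ breakpoints, the cost is at most $g(c_1)+g(c_2)\le g(c)$.

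So assume that $H$ has no articulation vertex. If $x_1\le p(s)$, divide off a copy of $s$ with the entry and $x_1$ residents, and make it the first district. Give the remaining copy a new entry in the same corner. Induction gives cost at most $1+g(c-1)\le g(c)$. We may therefore assume that the current district absorbs $s$.

*Pockets.* Let $M$ be the union of the blocks of $H-s$ that contain $t$. For $y\in V(M)\setminus\{t\}$, let $K_y$ consist of the vertices of $H-s-y$ outside the component of $t$. The sets $\{s\}$, $V(M)$, and $K_y$ partition $V(H)$. Each component of $H[K_y]$ has neighborhood exactly $\{s,y\}$, since $H$ has no articulation vertex. When $K_y\ne\emptyset$, call
$$P_y=H[K_y\cup\{s,y\}]$$
a *pocket*.

Every vertex outside $P_y$ has a path to $t$ that avoids $P_y$, so it lies in the outer face of $P_y$. Hence $P_y\in\mathcal G_f$. Both $P_y-s$ and $P_y-y$ are connected. For $v\in K_y$, every component of $P_y-v$ contains $s$ or $y$. Thus $P_y$ is a chain from $s$ to $y$.

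At each of $s$ and $y$, all edges and half-edges outside $P_y$ lie in its single outer corner. So, if we list the edges at $s$ in cyclic order starting from the entry, each pocket occupies an interval. Order the pockets accordingly.

*Finishing at $t$.* Both cases below end in the following position. The current district contains the copy $t^*$ of $t$ that has the exit. What remains consists of blocks of $M$ attached at $t^*$, and it contains $c'<c$ breakpoints. After unused edges are discarded, the edges that the current district uses at $t^*$ form an interval $I$, as do the edges of each remaining block.

We claim that the sweep can be finished at cost at most $(f-1)c'$. The exit can be next to $I$ on only one side, so some remaining block $B$ is next to $I$. If $I$ is empty, choose any block. If no breakpoint falls in $B-t^*$, absorb it and add its edges to $I$.

Otherwise, let $t^*w$ be the end edge of $B$'s interval next to $I$, and double it. Divide $t^*$ into $t_1$, which takes its residents, $I$, and the nearer parallel edge, and $t_2$, which takes the rest. Sweep $B$ as a chain from $w$ to $t_2$, with entry $t_1w$. If $B$ receives $c_B$ breakpoints, this costs at most
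$$1+g(c_B)\le(f-1)c_B.$$
Either step restores the position with one fewer block. This proves the claim.

Now line up the sets $K_y$ in pocket order, directly after $s$.

*Case 1: no breakpoint falls in any $K_y$.* The current district absorbs all these sets through $s$. For each block $B$ of $M$ other than a single vertex, $B-t$ is connected. It is also adjacent to the current district, because $H-t$ is connected.

Absorb the sets $B-t$ one at a time until a breakpoint falls in one of them, and let $N$ be that block. Its entry is any edge from the current district to $N-t$. If this never happens, let $N$ be the single vertex $t$, entered by any edge.

By Remark 1, $N$ is a chain. It has fewer vertices than $H$ and receives $c_N\ge1$ breakpoints. Sweep it, and then finish at $t$. The cost is at most
$$g(c_N)+(f-1)(c-c_N)=g(c).$$

*Case 2: the first breakpoint falls in $K_y$.* The current district absorbs the sets $K_{y'}$ of the earlier pockets. We will sweep $P=P_y$ from $s$ to $y$, using the $c_P\ge1$ breakpoints that fall in $K_y\cup\{y\}$. Induction applies because $t\notin P$. Before doing so, we decide whether to keep a route from $y$ back to $s$ for the later pockets.

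Let $e$ be the last edge of $P$ at $s$. If no edge follows $e$, put $R=M$ and let $Q$ be the single vertex $y$.

Otherwise, let $e'$ be the next edge. The face $F$ between $e$ and $e'$ is an inner face, because the only outer corner at $s$ contains the entry. Follow the boundary cycle of $F$ from $s$ along $e$ until it reaches $y$, and call this path $Q$. It exists and lies in $P$, since the other end of $e'$ is outside $P$. As the cycle also contains that end, $Q$ has at most $f-3$ interior vertices. Let $R$ be the union of $M$, $Q$, the later pockets, and all edges at $s$ after $e$.

To *slit* along $Q$, double its edges and divide each of its vertices other than $y$. Do this so that an unpopulated copy of $Q-y$ runs along $F$ to $y$, and so that the new copy of $s$ takes all edges after $e$. Slitting costs at most $f-2$. It produces a copy of $R$ that meets $P$ only at $y$. When $Q$ is a single vertex, slitting does nothing.

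We need two properties of $R$. Both are immediate when $R=M$.

First, $R\in\mathcal G_f$. The slit opens into the outer face at $s$, so it leaves the inner faces unchanged. Now imagine deleting, in order, the edges at $s$ that precede $P$. Each is on the outer face when its turn comes. In the resulting graph, $P$ and the earlier sets $K_{y'}$ hang from the copy of $R$ at single vertices. Remark 1 shows that $R\in\mathcal G_f$ and that $P$ lies in its outer face.

Second, no vertex $v\ne t$ is an articulation vertex of $R$. The graph $M-v$ is connected. There are two paths from $s$ to distinct vertices of $M$ that share only $s$, namely $Q$ and a path beginning with $e'$. So $s$ remains connected to $M-v$ unless $v=s$. Every other vertex outside $M$ lies on $Q$ or in a later pocket, and so remains connected to $s$ or to $M-v$.

Let $N$ be the block of $R$ that contains $y$. It contains $t$, the path $Q$, and all later pockets. It is a chain from $y$ to $t$. The other blocks of $R$ are blocks of $M$ attached at $t$. Line up $V(N)\setminus V(Q)$ after $P$, and suppose that it receives $c_N$ breakpoints. Note that $c_N<c$.

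- If $c_N=0$, do not slit. Sweep $P$. Its last district has the exit copy of $y$ and absorbs $V(N)\setminus V(Q)$. This preserves connectivity, because that set together with $y$ consists of blocks of $M$ and sets $K_{y'}$ attached to them.
- If $c_N\ge1$, slit along $Q$, sweep $P$, and then sweep the copy of $N$. The slit and the second sweep cost at most $(f-2)+g(c_N)=(f-1)c_N$.

In either event, finish at $t$. The total cost is at most
$$g(c_P)+(f-1)c_N+(f-1)(c-c_P-c_N)=g(c).\qquad\square$$

*Proof of Theorem 1* Suppose that $v$ is an articulation vertex. Choose consecutive edges $vx$ and $vx'$ from different blocks, and double both into the corner between them. Divide off an unpopulated copy of $v$ that takes the two new edges and is joined to $v$. This creates two triangular faces and merges two blocks, without creating a new articulation vertex.

After $b-1$ such divisions, all at the original $a$ articulation vertices, we have a graph in $\mathcal G_f$ with one block. It becomes a chain when an entry and an exit are placed in its outer face, at distinct vertices if there are at least two. Apply Theorem 2 with the $k-1$ breakpoints $d_1+\dots+d_i$. Since $g(k-1)=(k-1)+(f-2)(k-2)$, Lemma 1 gives both bounds. □

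**Implementation.** The graph operations and the partition can be computed in polynomial time. Each recursive call works on a copy of a subgraph, and has fewer vertices or fewer breakpoints than its parent. The depth is therefore $O(|C|+k)$. Each level has at most $k-1$ calls with breakpoints, and each call needs only block decompositions and population sums.

Theorem 1 also gives a converse to weak split duality.

**Corollary 1** *Suppose that $f=3$ and $q^*<k$. Suppose also that, in some maximum county clustering, every cluster of size at least two is a disc with no articulation county. Then*
$$k-q^*\le\sigma^*\le 2(k-q^*)-1.$$

*Proof* For any feasible plan, the components of the county–district incidence graph form a county clustering. This graph thus has at least $|C|+k-q^*$ edges, which gives the lower bound of [2, 4]. For the upper bound, apply Theorem 1 to each cluster with $k_j\ge2$. It uses at most $2(k_j-1)-1$ splits, and there is at least one such cluster. □

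## 5 Three-Connected County Graphs

We now show that the dependence on $f$ disappears if no two counties disconnect the state.

**Theorem 3** *Suppose that the county graph is 3-connected. For any $k\ge2$ and any positive integers $d_1,\dots,d_k$ that sum to the state's population, there is a contiguous plan with these district populations and at most $5k-9$ county splits.*

A *Tutte cycle* is a cycle $Z$ such that every component left by deleting $V(Z)$ has at most three neighbors on $Z$. We use the Three Edge Lemma of Thomas and Yu [12] and Sanders [13] in this form: *a 2-connected plane graph has a Tutte cycle through any three prescribed edges of one facial cycle.*

Delete parallel edges from $G$. Call a connected vertex set $B$ a *tripod* if it has exactly three neighbors, its *feet*, and some vertex of $G$ is neither in $B$ nor a foot. Part 2 below is the substitution trick described by Biedl and Kindermann [14].

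**Lemma 2** *Let $B$ be a tripod with feet $u,v,w$.*

1. *The edges from a foot into $B$ are consecutive around that foot.*
2. *There is a $u$–$v$ path $\Pi$ with nonempty interior in $B$ such that each component of $B-\Pi$ is a tripod with at least two feet on $\Pi$.*
3. *Suppose that $|B|\ge2$. For each foot $x$, put $z_x=x$ if $x$ has at least two neighbors in $B$, and otherwise let $z_x$ be its neighbor in $B$. There is a cycle $Z$ through $z_u,z_v,z_w$, all of whose edges have an end in $B$, such that each component of $B-Z$ is a tripod with all its feet on $Z$.*

*Proof* By 3-connectivity, every component of $G-\{u,v,w\}$ is adjacent to all three feet. Let $A\ne B$ be such a component. For a foot $x$, both $B$ and $G-B-x$ are connected. By planarity, the edges from $x$ to these two sets cannot alternate. This proves part 1.

Each vertex of $B$ has paths to the three feet that share only their starting point. Hence adding a triangle on the feet to $G[B\cup\{u,v,w\}]$ gives a 3-connected graph. Drawing the triangle in place of $A$ shows that this graph is planar, with the triangle as a face. Delete $uv$, take a Tutte cycle through $uw$ and $wv$, and remove $w$ to obtain $\Pi$. Each remaining component has at most three neighbors, and so exactly three by the 3-connectivity of $G$. At most one of them is $w$. This proves part 2.

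For part 3, let $K$ consist of $G[B]$, the feet with at least two neighbors in $B$, and their edges into $B$. The three paths from each vertex of $B$, together with $|B|\ge2$, show that $z_u,z_v,z_w$ are distinct. After any one vertex of $K$ is deleted, every remaining vertex of $B$ can reach at least two of these three. So all remaining vertices of $B$ lie in one component, and each remaining foot has a neighbor there. Thus $K$ is 2-connected.

The set $A$, together with the feet outside $K$, is connected and adjacent to $z_u,z_v,z_w$. These three vertices therefore lie on one face of $K$. Apply the Three Edge Lemma to three edges of that face that cover them. The components of $K-Z$ lie in $B$ and have no neighbors outside $K$, so they are tripods as before. □

**Lemma 3** *Let $\Pi$ be a path from an entry to an exit, whose vertices may be copies of vertices of $G$. Let $\mathcal B$ be a family of disjoint, mutually nonadjacent tripods, each disjoint from $\Pi$ and with at least two feet on it. For $c\ge1$ breakpoints, $\Pi$ together with $\mathcal B$ has a sweep of cost at most $5c-4$. The sweep may use unpopulated copies of feet outside $\Pi$, carrying only edges into the tripods; the divisions that create them are included in the cost.*

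*Proof* We use induction on the total number of vertices in the tripods. No division below separates the edges that join a foot to a tripod not yet being swept. Assign each tripod to its last foot along $\Pi$.

*Up to the first breakpoint.* Move along $\Pi$. At each vertex $v$, line up its tripods and then $v$. Parts without breakpoints can be absorbed, since each tripod has an earlier foot in the current district.

If the first breakpoint falls in a vertex, sweep that vertex. If it falls in a tripod $B$ assigned to $v$, choose an earlier foot $u$. Sweep $B\cup\{v\}$ from $u$ to $v$, using Lemma 2(2) and induction. By Lemma 2(1), the outside edges at $u$ and $v$ can follow the entry and the exit. In either event, the first $c_1\ge1$ breakpoints cost at most $5c_1-4$.

*After the first breakpoint.* Finish the tripods of the present vertex. At each later vertex, take the vertex first and then its tripods. A vertex costs one division per breakpoint, and all its edges except the incoming path edge stay with its last copy.

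Let $v^*$ be the current district's copy of $v$, and let $I$ be the edges that this district uses there. Consider the cyclic order restricted to $I$, the forward path edge or exit, and the remaining tripods assigned to $v$. As in the proof of Theorem 2, $I$ is an interval, and we can choose a tripod $B$ next to it. If $B$ has no breakpoint, absorb it.

Otherwise, we make a detour through $B$. If $B$ is a single vertex $z$, double $v^*z$ and divide $v^*$ to obtain a path $v_1,z,v_2$. If $|B|\ge2$, take the cycle $Z$ from Lemma 2(3) and open it into a path as follows.

- From each of the other two feet that lies on $Z$, divide off an unpopulated copy carrying its edges into $B$. No other part of the sweep uses these edges.
- If $z_v=v$, divide $v^*$ into $v_1$ and $v_2$. Here $v_1$ takes the interval that begins with $I$ and ends with the nearer edge of $Z$.
- If $z_v\ne v$, double $v^*z_v$ and divide $v^*$ so that $v_1$ and $v_2$ take one parallel edge each. Then divide $z_v$, between the parallel edges and beside an edge of $Z$, so that each copy has one parallel edge and one edge of $Z$.

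In all cases, $v_1$ keeps $I$ and the residents of $v^*$. The copy $v_2$ keeps the forward edge and the other remaining tripods assigned to $v$. We have used at most four divisions to obtain a path from $v_1$ to $v_2$, and the rest of $B$ consists of tripods with their feet on this path.

By induction, the $c_B\ge1$ breakpoints in $B$ cost at most $4+(5c_B-4)=5c_B$. We then continue from the exit copy of $v_2$. The total cost is at most $(5c_1-4)+5(c-c_1)=5c-4$. □

*Proof of Theorem 3* Choose consecutive edges $uw,wv$ of a face, and delete $uv$ if it is present. The resulting graph is 2-connected and has a Tutte cycle $Z$ through $uw$ and $wv$. Since $Z$ has at least four vertices, every component of $G-Z$ is a tripod. Break one edge of $Z$ into an entry and an exit. Apply Lemma 3 with $c=k-1$, and then Lemma 1. □

## 6 Lower Bounds

A 2-connected plane multigraph whose inner faces have length at least three is the county graph of a map. To draw it, give each vertex its cell in the barycentric subdivision of the inner faces. We may therefore describe our examples as graphs.

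To *insert* a gadget on an edge $xy$, double the edge and draw the gadget between the two copies. A *lens* is a single inserted vertex adjacent to $x$ and $y$. Inserting a lens creates two triangular faces.

### 6.1 County Splits

**Proposition 1** *For every $k\ge2$, there is a map with $f=3$ and no articulation county for which the minimum number of county splits in a contiguous plan with $k$ equal districts is exactly $2k-3$.*

*Proof* Take two adjacent unpopulated counties $u,v$, and insert $m$ lenses between them, each with population $r$. Suppose that $r<L$ and $U<2r$.

No district contains two whole lenses, so at least $m-k$ lenses are split. Every district has residents in at least two lenses, so it meets $u$ or $v$. These two counties therefore contribute at least $k-2$ splits. The total is at least $m-2$.

Now set $m=2k-1$, $r=k$, and $L=U=2k-1$. Theorem 1 gives the matching upper bound. □

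**Remark 2** In this instance $q^*=1$, since $k$ and $2k-1$ are coprime. So the upper bound of Corollary 1 is attained. Customary population tolerances help little. Under $\pm0.5\%$ deviation, the argument applies with $m=2k-1$ for every $k\le100$. Under $\pm5\%$ deviation, taking $m=\lceil 2k/1.05\rceil-1$ forces at least $1.9k-3$ splits.

**Example 1** The bound $k-1$ fails even for 3-connected maps with $f=3$. We adapt the classical stacking construction of non-Hamiltonian triangulations. For even $k$, take an unpopulated plane triangulation on $k/2+3$ vertices. In each of its $k+1$ inner faces, add a vertex of population $k$ adjacent to the three corners. Let $L=U=k+1$.

Join each district to the added counties in which it has residents. A component with $j$ districts and $i$ counties satisfies $j(k+1)=ik$, so $j=k$. This incidence graph is therefore connected, and the added counties contribute at least $k-1$ splits. Each district also meets an original vertex, which contributes at least $k/2-3$ more. The total is at least $3k/2-4$. ■

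**Example 2** Linear dependence on the number $a$ of articulation counties is unavoidable. Join three paths of $\ell$ counties to a central county, so that $a=3\ell-2$. Put two residents at each tip and none elsewhere. In a plan with two districts of three, some tip has a resident in each district. Both districts run along that path to the center, splitting $\ell+1>a/3$ counties. ■

### 6.2 Split Counties

In Proposition 1, about half of the splits occur in just two counties. One might hope for a much better guarantee on the max-whole objective of [1]. The next theorem rules this out.

**Theorem 4** *Let $k\ge2$ and $h=\lceil\log_2(k+1)\rceil$. Put $\gamma_3=1$, and $\gamma_f=\max\{2,\lfloor(f-2)/4\rfloor\}$ for $f\ge4$. For every $f\ge3$, there is a map with no articulation county and at most $f$ counties at any point, for which every contiguous plan with $k$ equal districts splits at least*
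$$k-1+\gamma_f\,(k-2h+1)$$
*counties. The state's population is $k(k+1)$, so such plans exist.*

*Proof* Let $N=fk$, which exceeds the claimed bound. A *corridor* on an edge $w_1w_2$ is made by inserting a lens $w_{i+2}$ on $w_iw_{i+1}$ for $i=1,\dots,2N-2$. Each of the $N$ pairs $\{w_{2i-1},w_{2i}\}$ separates anything inserted on its last edge $w_{2N-1}w_{2N}$ from everything outside the corridor.

A *fork* on an edge $x_0y_0$ has two hubs $u,v$ and two further edges $x_1y_1,x_2y_2$ on which corridors are inserted. We use one of three types throughout.

- **Type I.** Here $u=x_0=x_1=x_2$ and $v=y_0=y_1=y_2$. Both corridors are inserted between $u$ and $v$, so all inner faces are triangles.
- **Type II.** Insert new vertices $u,v,x_1,y_1,x_2,y_2$ and the edges $x_1y_1,x_2y_2$. For $i=0,1,2$, join $u$ to $x_i$ and $v$ to $y_i$ by paths of $\alpha\ge1$ edges. The three new faces have length $4\alpha+2$.
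- **Type III.** Take Type II with $\alpha=1$, and draw an edge $uv$ across each of the three faces. The new faces have length four.

Take a rooted binary tree with $k+1$ leaves, $k$ internal nodes, and height $h$. Starting from a single edge, insert a fork for each internal node, a corridor for each tree edge, and a lens of population $k$ for each leaf. All other counties are unpopulated. Each district must have $k+1$ residents.

Consider a contiguous plan. We may assume that every corridor has a separating pair of whole counties, as otherwise $N$ counties are split. Say that a district *uses* a corridor if it has residents on both sides. Each corridor is then used by at most two districts.

A district cannot get all its residents from one leaf, so each leaf has residents in at most two districts. Form a multigraph $\Gamma$ on the districts with one edge for each leaf, joining its two districts or forming a loop at its only district. The divisibility argument of Example 1 shows that $\Gamma$ is connected. Hence at least $k-1$ leaves are split. Since $\Gamma$ has $k$ vertices and $k+1$ edges, it has no three edge-disjoint cycles, where loops count as cycles.

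Call a tree node *clean* if the leaves at or below it form a forest in $\Gamma$. Ancestors of unclean nodes are unclean. The lowest unclean nodes have disjoint sets of leaves, so there are at most two of them. Thus at most $2h-1$ internal nodes are unclean, and at least $k-2h+1$ are clean. The root is unclean.

Suppose that a clean node has $n$ leaves at or below it. These form a forest, so at least $n+1$ districts have residents there. At most $n-1$ districts have all their residents there, because $nk<n(k+1)$. At most two use the corridor above. All three bounds are therefore equalities.

Apply this count to a clean internal node and to its children, which have $n_1$ and $n_2$ leaves. The number of districts that use at least one of its three corridors is
$$(n_1+n_2+1)-(n_1-1)-(n_2-1)=3.$$
Each of these districts uses at least two of the corridors, and each corridor is used exactly twice. So each district uses exactly two, and every two of the districts share one. We now count the split counties in this fork.

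For Type I, all three districts meet $u$ or $v$, so a hub is split.

For Type III, a hub is split for the same reason, say $u$. If $v$ is whole, two of the districts avoid it. Both must enter their shared corridor through the same vertex $x_i$, so $x_i$ is split. The fork thus has at least two split counties.

For Type II, call the six paths, with their hubs removed, the *arms*. Suppose that we can choose a whole county on every arm. The two chosen counties leading to a corridor belong to the two districts that use it, one each. So each district owns two chosen counties. Three of the six are on arms at $u$, and hence some district owns one on an arm at $u$ and one on an arm at $v$. The other four chosen counties separate this district's two corridors from each other, which contradicts contiguity. So all $\alpha$ counties of some arm are split.

The forks and the leaves are pairwise disjoint. Use Type I for $f=3$. For $f\ge4$, use Type III if $\gamma_f=2$, and otherwise use Type II with $\alpha=\gamma_f$. □

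## 7 Conclusion

On maps with no articulation county and at most three counties at a point, contiguity and exact population balance require at most $2k-3$ county splits, and sometimes exactly that many. The coefficient two is also correct for the number of split counties. It becomes three when four counties may meet at a point. Articulation counties and crowded junctions can each make the number of splits unbounded for fixed $k$, and Theorem 1 shows that nothing else can in our model.

Two questions remain open. For 3-connected maps with $f=3$, the worst-case number of county splits lies between $3k/2-4$ (for even $k$) and $2k-3$, and we do not know the correct coefficient. It would also be useful to find conditions on the census blocks within each county under which our divisions can follow census block lines.
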